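\documentclass[aps,onecolumn,notitlepage,nofootinbib,prx,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\ket}[1]{\lvert#1\rangle}
\newcommand{\bra}[1]{\langle#1\rvert}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Stab}{\mathrm{Stab}}

\begin{document}

\title{Adaptivity is not quite enough:\\
Single-copy stabilizer learning has a larger leading constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A collective measurement identifies an $n$-qubit stabilizer state from $n+O(1)$ copies. Bittel, Eisert, Gong, Mele and Schatzki showed that $4n+O(\sqrt n)$ adaptive single-copy measurements also suffice, and asked whether this can be reduced to $n+o(n)$. We prove that it cannot. Every adaptive single-copy learner needs at least $1.101\,n-O(\log n)$ copies, even with arbitrary POVMs and unlimited computation, and its success probability decays exponentially below this threshold. The proof follows the Fourier coefficients of the posterior. It shows that during the first $n/2-O(\log n)$ measurements the attainable fidelity grows at an exponential rate of at most $(1+\sqrt2)^{1/2}$ per copy. For Clifford measurements, a separate argument gives the stronger bound $1.292\,n-O(1)$. In prime local dimension $p$ it gives the leading constant $p/e$, so the known $2pn$-copy learner is within a factor $2e$ of the best Clifford protocol for every $p$.
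\end{abstract}
\maketitle

\section{Introduction}

Learning a stabilizer state is a basic task on which to compare measurement models. Montanaro's Bell-sampling algorithm uses $O(n)$ copies and measures them in pairs~\cite{Mon17}, while non-adaptive single-copy protocols need $\Omega(n^2)$ copies~\cite{ABDY23}. For unrestricted measurements the answer is known up to an additive constant. Chang, Caro, Larocca and West~\cite{CCLW26} proved that, at failure probability $\delta<1/8$, the optimal number of copies lies between $n+\lceil\log_2(1/\delta)\rceil-3$ and $n+\lceil\log_2(1/\delta)\rceil+4$.

Bittel, Eisert, Gong, Mele and Schatzki~\cite{BEGMS26} discovered that linear scaling needs no joint measurements. Their main theorem gives an adaptive single-copy Clifford learner with
\[
N=4n+O\bigl(\sqrt{n\log(1/\delta)}+\log(1/\delta)\bigr)
\]
copies and states that this is optimal up to a constant factor. The lower bound in that theorem is the collective one, and to our knowledge no better bound was known for adaptive single-copy protocols. Classical feedback might therefore have been a perfect substitute for quantum memory, to leading order. Ref.~\cite{BEGMS26} lists this as an open problem:
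\begin{quote}
\emph{Is there an adaptive single-copy stabilizer learner that uses only $n+o(n)$ copies?}
\end{quote}

We show that there is none. Theorem~\ref{thm:main} raises the lower bound from $n-O(1)$ to $c_*n-O(\log n)$, where
\begin{equation}
\lambda:=1+\sqrt2,\qquad
\gamma:=\tfrac12\log_2\lambda=0.6357\ldots,\qquad
c_*:=\frac{3-\sqrt\gamma}{2}=1.1013\ldots
\label{eq:constants}
\end{equation}
It allows arbitrary POVMs, and it holds even if only the first $n/2$ copies have to be measured separately.

The proof rests on the observation that a learner with $n+o(n)$ copies has no room for a slow start. Its $t$-th outcome must carry about $t$ bits of information, so the observed measurement vector must have fidelity about $2^{t-n}$ with the unknown state. We prove that single-copy protocols reach at most $O(n^2)\,2^{\gamma t-n}$ for all $t\le n/2-O(\log n)$. To do this, we expand the posterior in characters of a group of quadratic forms and grade the characters by a notion of rank. Only ranks up to two affect the fidelity. The single-copy restriction makes the flow of Fourier weight from higher to lower ranks exponentially weak, and the growth within rank two is governed by a $2\times2$ matrix with largest eigenvalue $\lambda$.

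The learner of Ref.~\cite{BEGMS26} uses only Clifford measurements, and for these we obtain more. Theorem~\ref{thm:clifford} bounds the success probability by $4^N6^{-n}$, so the leading constant is at least $\log_46=1.2924\ldots$ For qudits of prime dimension $p$, the same argument shows that the factor $p$ in the $2pn$-copy learner of Ref.~\cite{BEGMS26} is unavoidable with Clifford measurements. All our results concern the lower bound. We do not improve the algorithm, and the exact constant remains open.

Several ingredients come from earlier work. Fourier analysis on $\Z_4$-valued quadratic forms was used for collective stabilizer learning in Ref.~\cite{CCLW26}, whose hard ensemble we adopt. The exponent $(n-k)^2/2$ that appears in our treatment of the last $k$ copies is that of the collective strong converse of Hayashi and Lu~\cite{HL26}. Likelihood ratios against the maximally mixed state are a standard tool for adaptive protocols~\cite{CCHL21}. Arunachalam and Schatzki~\cite{AS26} used them, averaged over quadratic phase states, to prove an $\Omega(n)$ bound for single-copy stabilizer testing. Here we also need to control how the likelihood depends on the unknown state. Our grading resembles Zhandry's recording of queries on the Fourier side~\cite{Zha19} and the low-degree method for quantum learning~\cite{CGHQ25}, although the latter expands in the outcomes and we expand in the hidden parameter.

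\subsubsection{Conventions}
Logarithms are in base two, $d:=2^n$, and $\Stab_n$ denotes the set of pure stabilizer states. A unit vector $\ket\psi$ has projector $\psi$. An \emph{adaptive single-copy protocol} measures each copy with a POVM chosen from the earlier outcomes and keeps only classical data. Since we bound average success probabilities, we may fix its internal randomness and refine each POVM to rank one. A POVM is then described by a random unit vector $\ket\phi\sim\mu$ with
\begin{equation}
\E_{\mu}\,\ket\phi\bra\phi=\id/d .
\label{eq:povm}
\end{equation}
On input $\psi$, the outcome has density $X_\phi(\psi):=d\,|\langle\phi|\psi\rangle|^2$ with respect to $\mu$. We write $\E_0$ for the expectation over transcripts when every copy is replaced by $\id/d$. Relative to this distribution, the first $t$ outcomes on input $\psi$ have density
\[
\Lambda_t(\psi):=X_{\phi_1}(\psi)\cdots X_{\phi_t}(\psi).
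\]
The symbols $\E$ and $\Pr$ without a subscript refer to the true experiment with a random input.

\section{Exact learning}
\label{sec:exact}

In this section we prove the lower bound for arbitrary measurements, postponing one estimate to Section~\ref{sec:fidelity}. The hard instances are the stabilizer states
\begin{equation}
2^{-n/2}\sum_{x\in\{0,1\}^n}
i^{\sum_j a_jx_j+2\sum_{j<k}b_{jk}x_jx_k}\ket x,
\qquad a_j\in\Z_4,\quad b_{jk}\in\F .
\label{eq:ensemble}
\end{equation}
They form a set $\cE_n$ of $2^{n(n+3)/2}$ distinct states.

The constant $c_*$ comes from the following count. If the $t$-th outcome carries at most $\gamma t$ bits, then the first $n/2$ outcomes carry about $\gamma n^2/8$ bits in total. A further $k$ copies, however they are measured, fall short of identifying the state by about $(n-k)^2/2$ bits. Hence $n-k$ can be at most about $\sqrt\gamma\,n/2$, and $n/2+k$ must be at least about $c_*n$.

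\begin{theorem}[Main theorem]
\label{thm:main}
There is a universal constant $C$ such that the following holds for all $n\ge2$ and $s\ge C\log n$. An adaptive single-copy protocol that uses
\[
N\le c_*n-s
\]
copies identifies a uniformly random state of $\cE_n$ with probability at most $2^{-s/3}$. The same bound holds if the copies after the first $\lfloor n/2\rfloor$ are measured collectively. In particular, learning all $n$-qubit stabilizer states from single copies with any fixed positive success probability requires $c_*n-O(\log n)$ copies.
\end{theorem}

The estimate that uses the single-copy restriction is the following. Set
\[
t_0:=\lfloor n/2-3\log n\rfloor-12 .
\]

\begin{theorem}[Growth of the fidelity]
\label{thm:fidelity}
Let $\psi$ be uniform in $\cE_n$ and let $0\le t\le t_0$. If $\ket\chi$ is any unit vector determined by the first $t$ outcomes of an adaptive single-copy protocol, then
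\[
\E\,|\langle\chi|\psi\rangle|^2\le200\,n^2\,2^{\gamma t-n}.
\]
\end{theorem}

Both proofs use a homogeneous description of $\cE_n$. Let $W:=\F^{n+1}$, with coordinates $x_0,\ldots,x_n$, and put $H:=\{x\in W:x_0=1\}$ and $H_0:=\{x\in W:x_0=0\}$. We label the computational basis by $H$. For a linear functional $\ell$ on $W$, let $q_\ell:W\to\Z_4$ be $\ell$ with its values read as $0,1\in\Z_4$. Let $\cQ$ be the additive group generated by these functions. They satisfy
\[
q_\ell+q_{\ell'}-q_{\ell+\ell'}=2\ell\ell' .
\]
It follows that, in the coordinates of \emph{any} basis of $W$, the group $\cQ$ consists of the functions $\sum_ja_jx_j+2\sum_{j<k}b_{jk}x_jx_k$, with uniquely determined coefficients $a_j\in\Z_4$ and $b_{jk}\in\F$. Define
\[
\ket{\psi_q}:=d^{-1/2}\sum_{x\in H}i^{q(x)}\ket x .
\]
Setting $x_0=1$ and dropping the constant term is a surjective homomorphism onto the parameters in Eq.~\eqref{eq:ensemble}. A uniform $q\in\cQ$ therefore gives a uniform state of $\cE_n$, and we regard $X_\phi$ and $\Lambda_t$ as functions of $q$.

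A \emph{character} is a homomorphism $\eta:\cQ\to\Z_4$. An example is the evaluation $[x]:q\mapsto q(x)$. We say that a subspace $V\le W$ \emph{carries} $\eta$ if $\eta(q)=0$ for every $q$ that vanishes on $V$.

\begin{lemma}[Rank of a character]
\label{lem:rank}
Every character $\eta$ has a smallest carrier $V(\eta)$, whose dimension we call the \emph{rank} of $\eta$. Moreover:
\begin{enumerate}[(a)]
\item $V(\eta\pm\eta')\subseteq V(\eta)+V(\eta')$ and $V([x])\subseteq\langle x\rangle$.
\item If $x\notin V(\eta)$, then $V(\eta\pm[x])=V(\eta)\oplus\langle x\rangle$.
\item For $0\le k\le n$, the span of $\{\ket\psi^{\otimes k}:\psi\in\cE_n\}$ has dimension at most $|\cE_n|\,2^{-(n-k)^2/2+n+2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $V$ is spanned by part of a basis, then $V$ carries $\eta$ exactly when $\eta(q)$ depends only on those coefficients of $q$ whose indices all belong to that part. Any two subspaces are coordinate subspaces for a common basis. Hence the intersection of two carriers is a carrier, and $V(\eta)$ exists. Part (a) follows from the definition.

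For (b), put $\eta':=\eta\pm[x]$ and suppose that $x\notin V(\eta')$. Choose functionals $\ell$ and $\ell'$ that vanish on $V(\eta)$ and $V(\eta')$, respectively, with $\ell(x)=\ell'(x)=1$. The form $q=2\ell\ell'$ vanishes on both subspaces, so $\eta(q)=\eta'(q)=0$. This contradicts $q(x)=2$. Thus $x\in V(\eta')$, and (a) gives $V(\eta')=V(\eta')+\langle x\rangle=V(\eta)+\langle x\rangle$.

For (c), group the terms of the tensor power as
\[
\ket{\psi_q}^{\otimes k}
=d^{-k/2}\sum_\eta i^{\eta(q)}
\sum_{\substack{x^1,\ldots,x^k\in H\\ [x^1]+\cdots+[x^k]=\eta}}\ket{x^1,\ldots,x^k}.
\]
The inner sums do not depend on $q$ and vanish unless $\eta$ has rank at most $k$. There are at most $4\cdot2^{k(n+1-k)}$ subspaces of dimension $k$ in $W$, and each carries $2^{k(k+3)/2}$ characters. The dimension is therefore at most $2^{kn-k^2/2+5k/2+2}$. Dividing by $|\cE_n|$ and using $k\le n$ gives the claim.
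\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $s\le c_*n$, since otherwise there is no such protocol. By taking $C$ large we may then assume that $n$ is large. If $N\le n/2$, the $N$ copies lie in a space of dimension $2^{nN}$, and the success probability is at most $2^{nN}/|\cE_n|\le2^{-3n/2}\le2^{-s}$.

Otherwise write $N=t_0+k$, so that $0\le k\le n$. After the first $t_0$ outcomes, the rest of the protocol is a POVM $\{M_\psi\}_{\psi\in\cE_n}$ on $k$ copies that depends on those outcomes. Let $\Pi$ project onto the span in Lemma~\ref{lem:rank}(c). Then $\sum_\psi\tr(M_\psi\psi^{\otimes k})\le\sum_\psi\tr(M_\psi\Pi)=\tr\Pi$. For any threshold $I$, splitting according to whether $\Lambda_{t_0}(\psi)>2^I$ gives
\begin{align}
\Pr[\text{success}]
&=\E_0\,\frac1{|\cE_n|}\sum_{\psi\in\cE_n}\Lambda_{t_0}(\psi)\tr(M_\psi\psi^{\otimes k})\nonumber\\
&\le\Pr\bigl[\Lambda_{t_0}(\psi)>2^I\bigr]+2^{I-(n-k)^2/2+n+2}.
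\label{eq:split}
\end{align}

Apply Theorem~\ref{thm:fidelity} with $\chi=\phi_t$. By Markov's inequality and a union bound, except with probability $n2^{-s/2}$ we have $X_{\phi_t}(\psi)\le200n^2\,2^{\gamma t+s/2}$ for all $1\le t\le t_0$. Since $t_0+1\le n/2$, the first term in Eq.~\eqref{eq:split} is at most $n2^{-s/2}$ for
\[
I:=\frac{\gamma n^2}{8}+\frac n2\Bigl(\frac s2+\log(200n^2)\Bigr).
\]
For the second term, the definitions of $c_*$ and $t_0$ give
\[
n-k=n-N+t_0\ge\frac{\sqrt\gamma}{2}\,n+(s-3\log n-13),
\]
where the term in parentheses is nonnegative. Squaring and using $\sqrt\gamma>0.79$, we obtain
\[
I-\frac{(n-k)^2}{2}+n+2
\le\frac n2\bigl(-0.29\,s+O(\log n)\bigr)\le-\frac{ns}{8}
\]
for large $C$. The success probability is thus at most $n2^{-s/2}+2^{-ns/8}\le2^{-s/3}$.
\end{proof}

\section{Growth of the fidelity}
\label{sec:fidelity}

We now prove Theorem~\ref{thm:fidelity}. Expand functions on $\cQ$ as $f(q)=\sum_\eta\widehat f(\eta)\,i^{\eta(q)}$. Writing $\phi_x:=\langle x|\phi\rangle$, we have
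\begin{equation}
X_\phi(q)=\sum_{x,y\in H}\overline{\phi_x}\,\phi_y\,i^{q(x)-q(y)} .
\label{eq:X}
\end{equation}
Hence $\widehat\Lambda_t$ is supported on the group $\Gamma$ generated by the characters $[x]-[y]$ with $x,y\in H$. Each new outcome moves Fourier weight from $\eta$ to the characters $\eta+[x]-[y]$.

The characters will be divided into two classes, called odd and even. Informally, the odd characters of rank two record entries of the posterior mean state, and the even ones record which Paulis are likely to be stabilizers up to sign. Up to small corrections, one measurement acts on the squared weights of these two classes by at most
\[
\begin{pmatrix}\text{odd}\\ \text{even}\end{pmatrix}
\longmapsto
\begin{pmatrix}1&2\\1&1\end{pmatrix}
\begin{pmatrix}\text{odd}\\ \text{even}\end{pmatrix}.
\]
This matrix has largest eigenvalue $\lambda$. The rest of the section makes this picture precise and controls the higher ranks.

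The map $\ell\mapsto2q_\ell$ is additive, so each character $\eta$ determines a vector $\sigma(\eta)\in W$ by the rule
\[
\eta(2q_\ell)=2\,\ell(\sigma(\eta))\qquad\text{for all }\ell .
\]
The map $\sigma$ is additive and $\sigma([x])=x$. Call $\eta$ \emph{even} if $\sigma(\eta)=0$ and \emph{odd} otherwise.

\begin{lemma}[Odd characters]
\label{lem:odd}
Every character satisfies $\sigma(\eta)\in V(\eta)$. If $\eta\in\Gamma$ is odd, then $V(\eta)\not\subseteq H_0$.
\end{lemma}

\begin{proof}
If $\ell$ vanishes on $V(\eta)$, then so does $2q_\ell$, and therefore $\ell(\sigma(\eta))=0$. This proves the first claim. For the second, the forms $2q_\ell$ and $2x_0\ell$ agree on $H$, so any $\eta\in\Gamma$ takes the same value on both. The latter form vanishes on $H_0$. Hence $V(\eta)\subseteq H_0$ implies $\eta(2q_\ell)=0$ for all $\ell$.
\end{proof}

A \emph{move} is a triple $(\eta,x,y)\in\Gamma\times H\times H$. It has source $\eta$, target $\eta':=\eta+[x]-[y]$ and direction $h:=x+y\in H_0$. Given coefficients $c(\eta,x,y)$ and a vector $u:\Gamma\to\mathbb C$, define
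\[
(T_cu)(\eta'):=\sum_{\substack{(\eta,x,y)\\ \text{with target }\eta'}}
c(\eta,x,y)\,\overline{\phi_x}\,\phi_y\,u(\eta).
\]
By Eq.~\eqref{eq:X}, multiplication by $X_\phi$ acts on Fourier coefficients as $T_c$ with $c\equiv1$. The moves with $x=y$ add up to the identity. We sort the remaining moves by their position relative to $V:=V(\eta)$. Let $r$ and $r'$ be the ranks of the source and the target.
\begin{itemize}
\item \emph{Incident moves} have $x\in V$ or $y\in V$. Lemma~\ref{lem:rank}(a) gives $r-2\le r'\le r+1$.
\item \emph{Parallel moves} have $x,y\notin V$ and $h\in V$. Here $V(\eta')\subseteq V\oplus\langle x\rangle=V(\eta+[x])\subseteq V(\eta')+\langle y\rangle$, so $r'\in\{r,r+1\}$. Those with $r'=r$ are called \emph{level moves}.
\item \emph{Free moves} have $x,y,h\notin V$. Lemma~\ref{lem:rank}(b), used twice, gives $V(\eta')=V\oplus\langle x,y\rangle$ and $r'=r+2$.
\end{itemize}
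Let $L$, $R_1$, $R_2$ and $J$ be the operators $T_c$ for the indicators of level moves, other parallel moves, free moves and incident moves, respectively. Then
\begin{equation}
\widehat{X_\phi f}=(\id+L+R_1+R_2+J)\widehat f .
\label{eq:decomposition}
\end{equation}

Besides the Euclidean norm $\|u\|$, we use $\|u\|_\omega^2:=\sum_\eta\omega(\eta)|u(\eta)|^2$, where
\[
\omega(\eta):=
\begin{cases}
1&\text{if $\eta$ is odd},\\
\sqrt2&\text{if $\eta$ is even and has rank at most $2$},\\
2&\text{if $\eta$ is even and has rank at least $3$}.
\end{cases}
\]
Thus $\|u\|^2\le\|u\|_\omega^2\le2\|u\|^2$.

\begin{lemma}[Effect of one measurement]
\label{lem:step}
Let $u$ be a fixed vector supported on characters of rank $r$ in $\Gamma$, and let $\phi\sim\mu$ satisfy Eq.~\eqref{eq:povm}. Put $\lambda_r:=\lambda$ for $r\le2$ and $\lambda_r:=1+2^{r-1}$ for $r\ge3$. Then
\begin{align*}
\E_\mu\|(\id+L)u\|_\omega^2&\le\lambda_r\|u\|_\omega^2,
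&\E_\mu\|R_1u\|_\omega^2&\le2^{r+1}\|u\|_\omega^2,\\
\E_\mu\|R_2u\|_\omega^2&\le2\cdot4^{r+2}\|u\|_\omega^2,
&\E_\mu\|Ju\|_\omega^2&\le\frac{64\cdot4^r}{d}\|u\|_\omega^2 .
\end{align*}
\end{lemma}

\begin{proof}
For any matrix $A$, Eq.~\eqref{eq:povm} gives $\E_\mu|\bra\phi A\ket\phi|^2\le\E_\mu\bra\phi A^\dagger A\ket\phi=\tr(A^\dagger A)/d$. Each entry of $T_cu$ has the form $\bra\phi A\ket\phi$. Summing over targets, we find
\begin{equation}
\E_\mu\|T_cu\|_\omega^2
\le\frac1d\sum_\eta|u(\eta)|^2\sum_{x,y\in H}|c(\eta,x,y)|^2\,\omega(\eta+[x]-[y]).
\label{eq:design}
\end{equation}

\emph{Level moves.} Since $\E_\mu\overline{\phi_x}\phi_y=0$ for $x\ne y$, we have $\E_\mu Lu=0$ and hence $\E_\mu\|(\id+L)u\|_\omega^2=\|u\|_\omega^2+\E_\mu\|Lu\|_\omega^2$. By Eq.~\eqref{eq:design}, it suffices to prove that every source $\eta$ of rank $r$ satisfies
\begin{equation}
\sum_{\text{level moves from }\eta}\omega(\eta')\le(\lambda_r-1)\,d\,\omega(\eta).
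\label{eq:level}
\end{equation}
The direction of a level move is a nonzero vector $h\in V\cap H_0$. Each direction accounts for at most $d$ moves, and their targets have $\sigma(\eta')=\sigma(\eta)+h$.

Suppose first that $\eta$ is odd. By Lemma~\ref{lem:odd} there are at most $2^{r-1}-1$ directions, and only $h=\sigma(\eta)$ leads to even targets. The sum in Eq.~\eqref{eq:level} is therefore at most $\sqrt2\,d$ if $r\le2$, and at most $2^{r-1}d$ if $r\ge3$, as required.

Suppose next that $\eta$ is even. Then all targets are odd, and there are at most $2^r-1$ directions. This proves Eq.~\eqref{eq:level} for $r\ge3$. For $r\le2$ its right-hand side equals $2d$, so we must exclude three directions. These could occur only if $r=2$ and $V\subseteq H_0$.

In that case, consider a level move in direction $h$ and put $V':=V(\eta')$. Lemma~\ref{lem:odd} gives $h\in V'$ and $V'\not\subseteq H_0$. In particular $V'$ is a plane different from $V$, so some functional $\ell$ vanishes on $V'$ but not on $V$. As $\ell(h)=0$, we have $q_\ell(x)=q_\ell(y)$, and thus
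\[
\eta(q_\ell)=\eta'(q_\ell)=0 .
\]
The value $\eta(q_\ell)$ depends only on $\ell|_V$, which here is the functional with kernel $\langle h\rangle$. If all three directions occurred, we would obtain $\eta(q_\ell)=0$ for every functional $\ell$. The $q_\ell$ generate $\cQ$, so $\eta$ would be zero, contradicting $r=2$. This proves Eq.~\eqref{eq:level}.

\emph{Other parallel moves and free moves.} At most $2^rd$ parallel moves leave any source, so Eq.~\eqref{eq:design} gives the bound on $R_1$. A free move has $x,y\in V(\eta')$, so at most $4^{r+2}$ of them contribute to any target. By Cauchy--Schwarz, for every unit vector $\phi$,
\[
\|R_2u\|^2\le4^{r+2}\sum_\eta|u(\eta)|^2\sum_{x,y}|\phi_x|^2|\phi_y|^2=4^{r+2}\|u\|^2 .
\]

\emph{Incident moves.} Define
\[
c_1:=\one\bigl[x\in V(\eta),\ y\notin V(\eta+[x])\bigr],\qquad
c_2:=\one\bigl[y\in V(\eta),\ x\notin V(\eta-[y])\bigr].
\]
If exactly one of $x,y$ lies in $V$, then $c_1+c_2=1$ by Lemma~\ref{lem:rank}(a). If neither does, then $c_1+c_2=0$. Hence $J=T_{c_1}+T_{c_2}+T_{c_3}$, where $|c_3|\le2$ and $c_3$ vanishes unless $x,y\in V$. Equation~\eqref{eq:design} gives $\E_\mu\|T_{c_3}u\|_\omega^2\le8\cdot4^r\|u\|^2/d$.

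We factor $T_{c_1}$ into two steps. Extend $u$ by zero outside $\Gamma$, and for an arbitrary character $\zeta$ set
\[
v(\zeta):=\sum_{x\in H}\overline{\phi_x}\,u(\zeta-[x])\,\one\bigl[x\in V(\zeta-[x])\bigr].
\]
This vector is supported on ranks at most $r$. Equation~\eqref{eq:povm} gives
\[
\E_\mu\|v\|^2=\frac1d\sum_\eta|u(\eta)|^2\,|V(\eta)\cap H|\le\frac{2^r}{d}\|u\|^2 .
\]
The second step is
\[
(T_{c_1}u)(\eta')=\sum_{y\in H}\phi_y\,v(\eta'+[y])\,\one\bigl[y\notin V(\eta'+[y])\bigr].
\]
By Lemma~\ref{lem:rank}(b), a nonzero term has $y\in V(\eta')$ and $\dim V(\eta')\le r+1$. There are thus at most $2^{r+1}$ such terms, and Cauchy--Schwarz gives
\[
\|T_{c_1}u\|^2\le2^{r+1}\sum_{\zeta,y}|\phi_y|^2|v(\zeta)|^2=2^{r+1}\|v\|^2
\]
for every $\phi$. It follows that $\E_\mu\|T_{c_1}u\|_\omega^2\le4\cdot4^r\|u\|^2/d$. The same bound holds for $T_{c_2}$, by subtracting $[y]$ first and adding $[x]$ second. The triangle inequality finishes the proof, since $2+2+\sqrt8<8$.
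\end{proof}

The factor $1/d$ in the last bound is what protects rank two, because incident moves are the only ones that can lower the rank.

\begin{proof}[Proof of Theorem~\ref{thm:fidelity}]
Let $u_{t,r}$ be the restriction of $\widehat\Lambda_t$ to the characters of rank $r$, and put
\[
b_t(r):=\bigl(\E_0\|u_{t,r}\|_\omega^2\bigr)^{1/2}.
\]
Then $b_0(0)=2^{1/4}$, and $b_t(r)=0$ unless $0\le r\le2t$. Define the nondecreasing sequence
\[
g_r:=\sqrt\lambda\cdot2^{\max\{0,\lceil r/2\rceil-1\}} .
\]
It satisfies $g_0=g_1=g_2=2^\gamma$, $g_r=2g_{r-2}$ for $r\ge3$, and $g_r\ge2^{r/2-1}$. Also $\lambda_r\le g_r^2$. This is an equality for $r\le2$, and for $j=\lceil r/2\rceil\ge2$ we have $\lambda_r\le1+2\cdot4^{j-1}\le\frac94\,4^{j-1}\le g_r^2$.

Condition on the first $t$ outcomes. The vector $\widehat\Lambda_t$ and the next POVM are then fixed, and under $\E_0$ the next outcome has law $\mu$. Lemma~\ref{lem:step} therefore applies, however that POVM was chosen. Averaging over the first $t$ outcomes and using the triangle inequality in Eq.~\eqref{eq:decomposition}, we get
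\begin{equation}
b_{t+1}(r)\le g_r\,b_t(r)+2^{r/2}\,b_t(r-1)+2^{r+1}\,b_t(r-2)
+\frac{2^{r+5}}{\sqrt d}\sum_{j=r-1}^{r+2}b_t(j).
\label{eq:recurrence}
\end{equation}

Set $K:=4n$ and $m:=n-6\log n-22$. We claim that
\begin{equation}
b_t(r)\le2K^r(1+2/n)^t\,g_r^{\,t}
\qquad\text{whenever }t,r\ge0\text{ and }2t+r\le m .
\label{eq:claim}
\end{equation}
This is true for $t=0$. Assume it for $t$, and let $2(t+1)+r\le m$. Every nonzero term on the right of Eq.~\eqref{eq:recurrence} is then covered by the induction hypothesis. We compare the four terms with $B:=2K^r(1+2/n)^tg_r^{\,t+1}$.

The first term is at most $B$. The second is at most $B\,2^{r/2}/(Kg_r)\le2B/K$. The third vanishes unless $2\le r\le2t+2$. In that range $g_{r-2}^{\,t}\le2^{1-r/2}g_r^{\,t}$, with equality if $r=2$. The third term is therefore at most
\[
B\,\frac{2^{r+1}\,2^{1-r/2}}{K^2g_r}\le\frac{8B}{K^2}.
\]
For the fourth, we use $g_j\le2g_r$ for $j\le r+2$ and $2t+r\le m-2$ to obtain the bound
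\[
B\,\frac{2^{r+5}}{\sqrt d}\cdot\frac{4K^2\,2^t}{g_r}
\le2^{12}n^2\,2^{(2t+r-n)/2}B\le\frac Bn .
\]
The total is at most $(1+2/n)B$, which proves Eq.~\eqref{eq:claim}.

Now let $t\le t_0$, so that $2t+2\le m$ and $(1+2/n)^t\le e$. Equation~\eqref{eq:claim} gives
\[
b_t(0)+b_t(1)+b_t(2)\le2e\,(1+K+K^2)\,2^{\gamma t}\le42e\,n^2\,2^{\gamma t}.
\]
By Eq.~\eqref{eq:X}, the vector $\widehat X_\chi$ is supported on ranks at most two. For distinct $x,y\in H$, Lemma~\ref{lem:rank}(b) shows that $V([x]-[y])\cap H=\{x,y\}$. Each such character is thus nonzero and arises from at most two ordered pairs, so $\|\widehat X_\chi\|^2\le1+2\sum_{x\ne y}|\chi_x|^2|\chi_y|^2\le3$. Parseval's identity and Cauchy--Schwarz now yield
\[
d\,\E|\langle\chi|\psi\rangle|^2
=\E_0\,\E_{q}\bigl[\Lambda_t(q)X_\chi(q)\bigr]
\le\sqrt3\,\bigl(b_t(0)+b_t(1)+b_t(2)\bigr)
\le200\,n^2\,2^{\gamma t},
\]
where $q$ is uniform in $\cQ$.
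\end{proof}

\section{Learning with Clifford measurements}
\label{sec:clifford}

For Clifford measurements there is a shorter argument, and it applies to every copy rather than only the first $n/2$. Call a POVM a \emph{stabilizer measurement} if each of its elements is a nonnegative multiple of a stabilizer-state projector. A Clifford circuit followed by a computational-basis measurement of all qubits is of this form, also when stabilizer ancillas are added.

The idea is to bound the likelihood of one outcome by two terms. In the first, the copy is discarded. In the second, which has total weight below $1/2$, the learner is told one stabilizer and continues with $n-1$ qubits.

\begin{theorem}[Clifford lower bound]
\label{thm:clifford}
An adaptive protocol that makes $N$ single-copy stabilizer measurements identifies a uniformly random state of $\Stab_n$ with probability at most $4^N6^{-n}$. Learning with failure probability $\delta<1$ therefore requires
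\[
N\ge n\log_46+\log_4(1-\delta).
\]
\end{theorem}

\begin{proof}
We use three standard facts about stabilizer states~\cite{AG04,Gro06}. First, $|\Stab_n|=\prod_{j=1}^n2(2^j+1)$. Second, every non-identity element of a stabilizer group is Clifford-conjugate to $Z_n$. Third, applying $\id\otimes\bra0$ to a stabilizer state gives a multiple, possibly zero, of a stabilizer state on $n-1$ qubits.

Let $P_N(n)$ be the optimal average success probability. Then $P_N(0)=1$ and $P_0(n)=1/|\Stab_n|\le6^{-n}$. We show that, for $N,n\ge1$,
\begin{equation}
P_N(n)\le P_{N-1}(n)+\tfrac12P_{N-1}(n-1).
\label{eq:clifford-recurrence}
\end{equation}
The theorem follows by induction on $N$, because $1+6/2=4$.

Let $\phi$ be the first outcome and $G_\phi$ its signed stabilizer group, so that $\phi=d^{-1}\sum_{g\in G_\phi}g$. For $\psi\in\Stab_n$, every $\bra\psi g\ket\psi$ lies in $\{0,\pm1\}$. Hence
\begin{equation}
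X_\phi(\psi)=\sum_{g\in G_\phi}\bra\psi g\ket\psi
\le1+\sum_{g\in G_\phi\setminus\{\id\}}\one\bigl[g\ket\psi=\ket\psi\bigr].
\label{eq:domination}
\end{equation}
Let $f_\phi(\psi)\ge0$ be the probability that the rest of the protocol, after outcome $\phi$ and on input $\psi$, returns $\psi$. The overall success probability is $\E_{\phi\sim\mu}\E_\psi[X_\phi(\psi)f_\phi(\psi)]$, where $\psi$ is uniform and independent of $\phi$. For each $\phi$ we have $\E_\psi f_\phi(\psi)\le P_{N-1}(n)$.

Fix $\phi$ and $g\in G_\phi\setminus\{\id\}$. Choose a Clifford $U$ with $g=UZ_nU^\dagger$, and consider the isometry $A:=U(\id\otimes\ket0)$. The stabilizer states fixed by $g$ are exactly the states $A\ket{\psi'}$ with $\psi'\in\Stab_{n-1}$. They form a fraction $1/(2(d+1))$ of $\Stab_n$. If $\{M_y\}$ is a stabilizer measurement, then so is $\{A^\dagger M_yA\}$. The rest of the protocol thus induces an admissible learner on $n-1$ qubits, and
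\[
\E_\psi\Bigl[\one\bigl[g\ket\psi=\ket\psi\bigr]f_\phi(\psi)\Bigr]\le\frac{P_{N-1}(n-1)}{2(d+1)} .
\]
Summing over the $d-1$ choices of $g$ in Eq.~\eqref{eq:domination} proves Eq.~\eqref{eq:clifford-recurrence}.
\end{proof}

Appendix~\ref{sec:qudits} gives the version of this bound for prime local dimension.

\section{Conclusions and open questions}

Adaptive single-copy measurements match collective measurements in the order of growth of the sample complexity of stabilizer learning, but they need $\Omega(n)$ additional copies. Combined with the algorithm of Ref.~\cite{BEGMS26}, our bounds place the leading constant between $1.101$ and $4$ for arbitrary single-copy measurements, and between $1.292$ and $4$ for Clifford measurements. The collective constant is $1$. Three questions remain.

\begin{itemize}
\item \emph{The exact constant.}
We know of no single-copy protocol with a leading constant below $4$. Our general bound uses the single-copy restriction only for the first $n/2$ copies, after which the last term of Eq.~\eqref{eq:recurrence} is no longer under control. Even replacing $\gamma$ by $1/4$, the rate at which the known learner gains diagonal stabilizers, would give only $5/4$. A tight bound will have to treat the later stages as well.

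\item \emph{Measurements on a few copies.}
Ref.~\cite{CCLW26} asks whether the constant $1$ can be reached by measuring a fixed number of copies at a time. Theorem~\ref{thm:main} excludes one copy at a time. Does every fixed block size have a constant larger than $1$?

\item \emph{Large local dimension.}
Theorem~\ref{thm:qudits} shows that Clifford learners pay a factor of order $p$. Can non-Clifford single-copy measurements reduce this factor to a power of $\log p$?
\end{itemize}

\appendix
\section{Extension to prime-dimensional qudits}
\label{sec:qudits}

For a fixed prime $p$ and fixed failure probability, the qudit learner of Ref.~\cite[Appendix~A]{BEGMS26} uses $2pn+O_p(\sqrt n)$ single-copy Clifford measurements. The factor $p$ is the cost of guessing one of $p$ local corrections in each round. The next theorem shows that every protocol based on stabilizer measurements pays a comparable cost.

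\begin{theorem}[Clifford lower bound in prime dimension]
\label{thm:qudits}
Let $p$ be prime and $0<z\le p(p+1)$. An adaptive protocol that makes $N$ single-copy stabilizer measurements identifies a uniformly random $n$-qudit stabilizer state with probability at most $(1+z/p)^Nz^{-n}$. In particular, learning with failure probability $\delta<1$ requires
\[
N\ge\frac pe\bigl(n+\ln(1-\delta)\bigr).
\]
\end{theorem}

\begin{proof}
Put $d:=p^n$. The number of stabilizer states is now $\prod_{j=1}^np(p^j+1)$~\cite{Gro06}, and the other two facts used for Theorem~\ref{thm:clifford} hold unchanged in prime dimension. The elements $g\in G_\phi$ with $\bra\psi g\ket\psi\ne0$ have $\ket\psi$ as an eigenvector. They form a subgroup, on which the eigenvalue is multiplicative. The sum of these eigenvalues is zero unless all of them equal one, so Eq.~\eqref{eq:domination} remains valid.

Each of the $d-1$ non-identity elements of $G_\phi$ fixes a fraction $1/(p(d+1))$ of the stabilizer states. The proof of Eq.~\eqref{eq:clifford-recurrence} therefore gives
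\[
P_N(n)\le P_{N-1}(n)+\frac1p\,P_{N-1}(n-1).
\]
Since $P_N(0)=1$ and $P_0(n)\le(p(p+1))^{-n}\le z^{-n}$, the first claim follows by induction on $N$. Taking $z=e$ gives $1-\delta\le\exp(eN/p-n)$, which is the second.
\end{proof}

\end{document}
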